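\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\V}{\mathcal V}
\newcommand{\X}{\mathcal X}
\newcommand{\Rate}{\mathcal E}

\title{Optimal Rates for Multi-Pass Optimization Without Replacement\\ under Cumulative Convexity}
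\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how fast a convex average of $n$ smooth and possibly non-convex losses can be minimized by a first-order method that evaluates each loss once per pass. For smoothness $L$ and initial distance $D$, the optimal error after $K$ passes is $LD^2/(n^{1/3}K^2)$. If the average is strongly convex with condition number $\kappa$, the optimal number of gradient evaluations is $n+n^{5/6}\sqrt\kappa$. Sampling with replacement is known to achieve $n+n^{3/4}\sqrt\kappa$, so shuffling is polynomially slower even for a strongly convex objective. We also find the optimal rate under a bound on the gradient variance, except when this bound is very small. The upper bounds use random reshuffling. The lower bounds hold for all randomized algorithms, with unlimited memory and an adaptively chosen order. They rest on a construction in which the losses that the algorithm has already used are the ones that make the average convex.
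\end{abstract}

\section{Introduction}

Stochastic gradient methods are usually analyzed with independent samples and usually run on shuffled data. Given losses $f_1,\dots,f_n$ with average $F$, a method that samples without replacement makes passes over the data and evaluates each loss once per pass. Its gradient estimates are biased, because the next loss is drawn only from those not yet used in the current pass. The basic question is whether this bias has a cost.

When every loss is smooth and convex, it costs stochastic gradient descent (SGD) nothing: \citet{liu} proved that random reshuffling matches or improves the rate of independent sampling after any number of passes. Independent sampling, however, only needs the \emph{average} to be convex. This weaker property, called cumulative convexity, arises for example in eigenvector computation \citep{eig}. It is the subject of the work of \citet{garber} and \citet{skm} on the random order model.

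\citet{skm} gave two one-pass algorithms for this setting. The first attains the rates of independent sampling. It does so by storing past losses and evaluating them again, which turns the stream into a sample with replacement. The second never returns to a loss. It stops learning after a fraction of order $1/\kappa$ of the data, where $\kappa$ is the condition number, and it pays a factor of $\kappa$ for this. Without strong convexity its error is about $n^{-1/3}$ in place of $n^{-1/2}$.

A similar gap appears with many passes. With free access to the losses, a strongly convex average of non-convex functions can be minimized with $\widetilde O(n+n^{3/4}\sqrt\kappa)$ gradient evaluations \citep{sdca,katx}. Without replacement, we know of no earlier bound that improves on the $\widetilde O(n\sqrt\kappa)$ evaluations of full-batch accelerated gradient descent. We show that part of this gap can be closed, and that no algorithm can close the rest.

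\subsection{Our results}

Let each $f_i$ be $L$-smooth, let $F$ be convex with a minimizer of norm at most $D$, and let $\sigma^2\in(0,\infty]$ bound the variance of the gradients.

\begin{theorem*}[informal]
Suppose $\sigma\ge LD/(n^{1/4}K^{3/2})$. Up to logarithmic factors in the error and in the number of passes, the smallest error that a first-order algorithm can guarantee with $K$ passes is
\[
\frac1{n^{1/3}}\min\Big\{\frac{LD^2}{K^2},\ \frac{(L\sigma^2D^4)^{1/3}}{K}\Big\}.
\]
\end{theorem*}

\begin{theorem*}[informal]
If $F$ is strongly convex and no variance bound is assumed, then $\widetilde\Theta(1+\sqrt\kappa/n^{1/6})$ passes are necessary and sufficient.
\end{theorem*}

The formal statements are Theorems~\ref{thm:upper} and~\ref{thm:lower} and Corollary~\ref{cor:sc}. The table compares them with the upper bounds of \citet{katx} and \citet{lan} for sampling with replacement. Logarithms are omitted, and errors are measured after $nK$ evaluations.

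\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & with replacement & without replacement (tight)\\\hline
strongly convex, evaluations & $n+n^{3/4}\sqrt\kappa$ & $n+n^{5/6}\sqrt\kappa$\\
convex, error, $\sigma\ge LD/K^{3/2}$ & $LD^2/(n^{1/2}K^2)$ & $LD^2/(n^{1/3}K^2)$\\
convex, error, smaller $\sigma$ in our range & $\sigma D/\sqrt{nK}$ & $(L\sigma^2D^4/n)^{1/3}/K$
\end{tabular}
\end{center}

The separation does not require a sophisticated competitor. Take any $K\le\sqrt n$ and $\sigma=LD/K^{3/2}$. Plain SGD with replacement then has error $O(LD^2/(n^{1/2}K^2))$, which beats the worst-case error of \emph{every} $K$-pass algorithm by a factor $\widetilde\Omega(n^{1/6})$. Hence the result of \citet{liu} does not extend to cumulative convexity, however the algorithm is modified. The case $K=1$ shows that the exponent $1/3$ in the optimization error of the second algorithm of \citet{skm} is optimal among methods that evaluate each loss once.

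The lower bound covers momentum, minibatches, adaptive step sizes, tables of past gradients and data-dependent orders. It also covers SVRG-type methods, since the gradients at an anchor point can be stored at the cost of one pass. It does not cover recursive estimators that evaluate a loss at two new points in one visit. Our rates are dimension-free, and the hard instances have very high dimension.

\subsection{Overview of techniques}

After $B$ losses have been used, the bias of the next gradient is an $O(LB/n)$-Lipschitz function of the iterate. It is therefore harmless on a problem whose strong convexity exceeds a large multiple of $LB/n$. This is the reason for the early stopping in \citet{skm}. We supply the strong convexity by a proximal term, use only the first $B$ losses of each pass, and accelerate the proximal steps. The resulting error is about $LD^2B/(nK^2)$. The prefix must be long enough to average out the noise, and with variance reduction $B=n^{2/3}$ always suffices.

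Most of the work is in showing that the rest of the pass cannot be put to better use. We build a convex gadget that cannot be solved in one pass, in three steps.
\begin{enumerate}[nosep]
\item A direction $g$ is shown only to an algorithm that has averaged at least $B$ noisy gradients. It is shown with a tiny perturbation that names the losses used.
\item Repeated tensor squaring enlarges the perturbation. After logarithmically many stages, the tensor powers of the perturbed directions are almost orthogonal to the power of $g$, which is what the algorithm has to find. The stages commute with rotations, so their gradients do not help to separate $g$ from the perturbation.
\item This amplifier is not convex. We cancel its non-convexity in the average by a correction that is placed entirely on the losses named in the perturbation. These cannot be evaluated again during the pass.
\end{enumerate}
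Switching the noise on costs smoothness $\sqrt B$, and the correction costs smoothness $n/B$. The two balance at $B=n^{2/3}$. A chain of $K$ gadgets then resists $K$ passes.

\subsection{Related work}

The rates of SGD without replacement were studied by \citet{shamir}, \citet{nagaraj}, \citet{mishchenko} and \citet{liu}, among others. Non-convex losses with a strongly convex average are treated by \citet{ahn} and \citet{li}, once the number of passes exceeds a power of $\kappa$. For shuffled variance reduction, \citet{medyakov} obtain $\widetilde O(n\kappa)$ evaluations with strongly convex losses. The lower bounds of \citet{safran}, \citet{cha} and \citet{kim} concern SGD with particular step sizes, and the recent survey of \citet{survey} stresses that all the lower bounds it lists are specific to an algorithm. To our knowledge, ours is the first separation between the two sampling schemes for a smooth convex objective that holds for all algorithms and any number of passes. For lower bounds with unrestricted access to the losses, see \citet{ws}, \citet{zhou} and \citet{peng}. In several online problems where past data may be replayed, \citet{bernasconi} show that a random order is essentially as easy as independent sampling.

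Our algorithm combines the early stopping of \citet{skm} with SVRG \citep{svrg}, recursive regularization \citep{small} and the accelerated proximal framework of \citet{ms}. The outer structure of the lower bound is a randomly rotated chain whose links are flat near the origin, as in \citet{ws}; see also \citet{carmon}. Recording past samples in the iterate is an idea that \citet{koren} used against SGD on non-smooth losses. That accurate learners must memorize their samples is the theme of \citet{attias}. The new ingredients here are an amplifier that no algorithm can avoid, and the correction that keeps the average convex.

\section{Setup: Multi-Pass Optimization Without Replacement}

Let $f_1,\dots,f_n$ be differentiable functions on a Euclidean space of arbitrary finite dimension, and let $F=\frac1n\sum_if_i$. A function is $L$-smooth if its gradient is $L$-Lipschitz.

\begin{assumption}[Individual smoothness]\label{as:1}
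Every $f_i$ is $L$-smooth.
\end{assumption}
\begin{assumption}[Cumulative convexity]\label{as:2}
$F$ is convex and has a minimizer $w^*$ with $\norm{w^*}\le D$.
\end{assumption}
\begin{assumption}[Variance]\label{as:3}
$\frac1n\sum_i\norm{\nabla f_i(w)-\nabla F(w)}^2\le\sigma^2$ for all $w$. We allow $\sigma=\infty$.
\end{assumption}

\begin{definition}
A \emph{$K$-pass algorithm} makes $K$ passes of $n$ queries each and then outputs a point $\hat w$. A query is a pair $(i,w)$, and its answer is $(f_i(w),\nabla f_i(w))$. The indices within a pass are distinct. The points are arbitrary measurable functions of the history and of a random seed.
\end{definition}

In the upper bound, the indices follow independent uniform permutations and are revealed one at a time. In the lower bound the algorithm may choose them adaptively. This includes random reshuffling, a single shuffle and cyclic order.

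The notation $O(\cdot)$ and $\Omega(\cdot)$ hides only absolute constants. Throughout, $n$ exceeds a suitable absolute constant and $\sigma\ge LD/(n^{1/4}K^{3/2})$. We set
\[
b=n^{2/3}\min\big\{1,\,K(\sigma/LD)^{2/3}\big\},\qquad B=\lceil b\rceil,\qquad
\gamma=\frac{LDb}{nK^{3/2}},\qquad \Rate=\frac{\gamma D}{\sqrt K}=\frac{LD^2b}{nK^2}.
\]
Thus $\Rate$ is the rate in the first informal theorem. The definitions give
\begin{equation}\label{eq:params}
\sqrt n\le b\le n^{2/3},\qquad \gamma\sqrt b\le\sigma,\qquad\text{and}\quad \gamma\sqrt b=\sigma\ \text{ if } b<n^{2/3}.
\end{equation}

\section{Acceleration Without Replacement}

In this section $\lambda=100LB/n$. Since $n$ is large, $\lambda\le L$ and $8\le B\le n/2$. The algorithm runs in \emph{plain} mode if $b<n^{2/3}$ and in \emph{anchored} mode if $b=n^{2/3}$. Let $\gamma_0=\gamma$ in plain mode and $\gamma_0=0$ in anchored mode.

\subsection{SGD on a prefix of the permutation}

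Algorithm~\ref{alg:prefix} approaches the minimizer $w_\Phi$ of $\Phi=F+R$, where $R$ is a known quadratic with Hessian $\lambda'I$ and $\lambda\le\lambda'\le2L$. It uses at most two passes.

\begin{algorithm}[ht]
\caption{PrefixSGD}\label{alg:prefix}
\begin{algorithmic}[1]
\STATE \textbf{input:} $R$ and a starting point $w_0$; set $\eta=16/(\lambda'B)$
\STATE plain mode: set $c_i=0$ for all $i$
\STATE anchored mode: spend one pass at $w_0$ and store $c_i=\nabla f_i(w_0)-\nabla F(w_0)$ for all $i$
\STATE begin a new pass, with order $i_1,\dots,i_n$
\FOR{$t=0$ to $B-1$}
\STATE $w_{t+1}=w_t-\eta\big(\nabla f_{i_{t+1}}(w_t)-c_{i_{t+1}}+\nabla R(w_t)\big)$
\ENDFOR
\STATE ignore the rest of the pass and return $w_B$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:prefix}
$\E\norm{w_B-w_\Phi}^2\le\frac12\norm{w_0-w_\Phi}^2+136\,\gamma_0^2/\lambda'^2$.
\end{lemma}
\begin{proof}
Let $\zeta_i(w)=\nabla f_i(w)-c_i-\nabla F(w)$ and $\Var(w)=\frac1n\sum_i\norm{\zeta_i(w)}^2$. The maps $\zeta_i$ are $2L$-Lipschitz and sum to zero. Given $i_1,\dots,i_t$, the error $\zeta_{i_{t+1}}(w_t)$ has second moment at most $2\Var(w_t)$ and mean $\beta_t(w_t)$, where
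\[
\beta_t(w)=-\frac1{n-t}\sum_{r\le t}\zeta_{i_r}(w).
\]
The map $\beta_t$ has Lipschitz constant at most $4LB/n\le\lambda'/8$. The point $w_\Phi$ does not depend on the permutation, and distinct terms of $\beta_t(w_\Phi)$ have non-positive expected inner product. Hence $\E\norm{\beta_t(w_\Phi)}^2\le4B\Var(w_\Phi)/n^2\le \Var(w_\Phi)/B$. With $d_t=\norm{w_t-w_\Phi}$,
\[
2\norm{\beta_t(w_t)}\,d_t\le\tfrac12\lambda'd_t^2+4\norm{\beta_t(w_\Phi)}^2/\lambda'.
\]
The function $\Phi$ is $\lambda'$-strongly convex and $3L$-smooth, and $\eta\le1/(6L)$ because $B^2\ge n$. By co-coercivity,
\[
-2\eta\ip{\nabla\Phi(w_t)}{w_t-w_\Phi}+2\eta^2\norm{\nabla\Phi(w_t)}^2\le-\eta\ip{\nabla\Phi(w_t)}{w_t-w_\Phi}\le-\eta\lambda'd_t^2.
\]
Expanding $d_{t+1}^2$ and inserting these bounds gives
\[
\E d_{t+1}^2\le\Big(1-\frac{\eta\lambda'}2\Big)\E d_t^2+\eta\lambda'\cdot\frac{4\Var(w_\Phi)+64\,\E\Var(w_t)}{\lambda'^2B}.
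\]
In plain mode $\Var\le\sigma^2\le\gamma^2B$, so $\E d_B^2\le e^{-8}d_0^2+136\gamma^2/\lambda'^2$.

In anchored mode $\Var(w)\le L^2\norm{w-w_0}^2$, and $L^2/(\lambda'^2B)\le10^{-4}$ because $B^3\ge n^2$. The last fraction is then at most $10^{-4}(132d_0^2+128\,\E d_t^2)$. Therefore $\E d_{t+1}^2\le(1-\eta\lambda'/4)\E d_t^2+0.0132\,\eta\lambda'd_0^2$, and $\E d_B^2\le(e^{-4}+0.053)d_0^2$.
\end{proof}

\subsection{Approximate proximal steps}

Acceleration needs a point where the proximal objective has a small gradient. Recursive regularization produces one from the distance guarantee above.

\begin{lemma}\label{lem:prox}
For any $y$, with $O(\log n)$ passes one can compute a point $w$ such that
\[
\E\norm{\nabla F(w)+\lambda(w-y)}^2\le\lambda^2\,\E\norm{w-y}^2+O(\gamma_0^2\log^2n).
\]
\end{lemma}
\begin{proof}
Let $\lambda_j=2^j\lambda$ and $J=\lceil\log_2(L/\lambda)\rceil$, so that $L\le\lambda_J<2L$. Put $x_{-1}=y$ and $\Phi_0=F+\frac\lambda2\norm{\cdot-y}^2$. For $j=0,\dots,J$, obtain $x_j$ by twelve consecutive runs of Algorithm~\ref{alg:prefix} on $\Phi_j$, started at $x_{j-1}$, and set $\Phi_{j+1}=\Phi_j+\frac{\lambda_j}2\norm{\cdot-x_j}^2$. The quadratic part of $\Phi_j$ has Hessian $\lambda_jI$. We return $w=x_J$.

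Let $x_j^*$ minimize $\Phi_j$, let $d_j=\norm{x_j-x_j^*}$, and write $|Z|_2=(\E\norm Z^2)^{1/2}$. For $j\ge1$, comparing $\Phi_j$ at $x_j^*$ and at $x_{j-1}^*$ shows that $\norm{x_{j-1}-x_j^*}\le d_{j-1}$. Lemma~\ref{lem:prefix} gives $|d_j|_2\le|x_{j-1}-x_j^*|_2/64+17\gamma_0/\lambda_j$. Multiplying by $\lambda_j$ and summing,
\[
\sum_{j\le J}\lambda_j|d_j|_2\le\tfrac1{62}\lambda\norm{y-x_0^*}+18(J+1)\gamma_0.
\]
Also $\norm{x_J-x_j}\le2\sum_{k=j}^Jd_k$, so
\[
\norm{\nabla\Phi_0(w)}\le\norm{\nabla\Phi_J(x_J)}+\sum_{j<J}\lambda_j\norm{x_J-x_j}\le6\sum_{j\le J}\lambda_jd_j.
\]
By strong convexity, $\lambda\norm{y-x_0^*}\le\lambda|w-y|_2+|\nabla\Phi_0(w)|_2$. Together these give $|\nabla\Phi_0(w)|_2\le\frac19\lambda|w-y|_2+120(J+1)\gamma_0$. Squaring proves the lemma.
\end{proof}

\subsection{The accelerated method}

Start from $w_0=v_0=0$ and $A_0=0$. For $k=1,\dots,K$, define $a_k>0$ and $A_k$ by $\lambda a_k^2=A_k=A_{k-1}+a_k$. Apply Lemma~\ref{lem:prox} at $y_k=(A_{k-1}w_{k-1}+a_kv_{k-1})/A_k$ to obtain $w_k$. Spend one more pass to compute $\nabla F(w_k)$ exactly, and set $v_k=v_{k-1}-a_k\nabla F(w_k)$.

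\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:1}--\ref{as:3}, this method makes $O(K\log n)$ randomly reshuffled passes, and
\[
\E F(w_K)-F(w^*)\le\frac{2\lambda\norm{w_0-w^*}^2}{K^2}+O\Big(\frac{K\gamma_0^2\log^2n}\lambda\Big)=O(\Rate\log^2n).
\]
\end{theorem}
\begin{proof}
Write $g=\nabla F(w_k)$ and $\Pi_k=A_k(F(w_k)-F(w^*))+\frac12\norm{v_k-w^*}^2$. Bound $F(w_{k-1})$ and $F(w^*)$ from below by the tangent of $F$ at $w_k$. This gives
\[
\Pi_k-\Pi_{k-1}\le A_k\ip g{w_k-y_k}+\frac{a_k^2}2\norm g^2
=\frac{A_k}{2\lambda}\Big(\norm{g+\lambda(w_k-y_k)}^2-\lambda^2\norm{w_k-y_k}^2\Big).
\]
Take expectations, apply Lemma~\ref{lem:prox}, sum over $k$, and divide by $A_K\ge K^2/(4\lambda)$. The final estimate follows from $\lambda D^2/K^2=O(\Rate)$ and $\gamma\le\lambda D/K^{3/2}$.
\end{proof}

\section{A Lower Bound for Sampling Without Replacement}

Fix a convex $C^\infty$ function $\ell:\R\to\R$ with $\ell=0$ on $(-\infty,1]$ and $\ell'=1$ on $[2,\infty)$. Then $0\le\ell'\le1$ and $t-2\le\ell(t)\le\max\{t,0\}$, and $\ell'$ is a smooth step function. Set
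\[
N=\lceil C_0\log(nK)\rceil,\qquad\rho=15(KN)^{3/2},\qquad\delta=(n\rho)^{-3},
\]
where the absolute constant $C_0$ is large enough that
\begin{equation}\label{eq:N}
N\ge6\qquad\text{and}\qquad2^{N-1}\delta^{12}/n\ge2\rho.
\end{equation}
We work in normalized units and rescale at the end. By \eqref{eq:params}, $\sqrt B=O(n/B)$ and $n/B\le B$.

\subsection{Hiding non-convexity in the used losses}

Let $\mathcal S=\{S\subseteq[n]:|S|\ge B\}$ and $X_0=\R\oplus(\R^n\otimes\R^{\mathcal S})$. This space has an orthonormal basis consisting of $g_0=(1,0)$ and the vectors $e_i\otimes e_S$. For a Euclidean space or subspace $Y$, let $\Sym(Y)$ be the space of symmetric matrices with range in $Y$, with the Frobenius norm. Define
\[
X_l=\Sym(X_{l-1}),\qquad g_l=g_{l-1}g_{l-1}\T\qquad(l=1,\dots,N).
\]
Thus $X_l$ is the subspace of $X_0^{\otimes2^l}$ fixed by certain permutations of the factors, and $g_l=g_0^{\otimes2^l}$.

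The basis vector $e_i\otimes e_S$ \emph{mentions} the indices in $\{i\}\cup S$, and $g_0$ mentions none. A tensor product of basis vectors mentions whatever its factors mention. A point $x=(x_0,\dots,x_N)\in\bigoplus_lX_l$ mentions $i$ if it has a nonzero coefficient on a basis tensor that mentions $i$. Every basis tensor other than $g_l$ mentions at least $B$ indices.

Write $s_l=\ip{x_l}{g_l}$ and $Px=(s_0g_0,\dots,s_Ng_N)$. The amplifier is
\[
\Psi(x)=\sum_{l=1}^N\ell\big(\norm{(T(x_{l-1})-x_l)_+}\big),\qquad T(a)=\ell(\norm a)\frac{aa\T}{\norm a^2}.
\]
Here $T(0)=0$, and $M_+$ is the positive semidefinite part of $M$. For a subspace $\V\subseteq X_0$, put $\V^{(0)}=\V$, $\V^{(l)}=\Sym(\V^{(l-1)})\subseteq\V^{\otimes2^l}$ and $\widehat\V=\bigoplus_l\V^{(l)}$.

\begin{lemma}\label{lem:amp}
The amplifier has the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item $\Psi$ is $O(1)$-smooth and $O(\sqrt N)$-Lipschitz, and $\norm{\nabla_{x_0}\Psi}\le3$.
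\item For every subspace $\V\subseteq X_0$, if $x\in\widehat\V$ then $\nabla\Psi(x)\in\widehat\V$.
\item $\Psi(Px)=\sum_{l=1}^N\ell\big(\ell(|s_{l-1}|)-s_l\big)$, and this function of $x$ is convex.
\end{enumerate}
\end{lemma}
\begin{proof}
The gradient of $M\mapsto\ell(\norm{M_+})$ is $Q=\ell'(\norm{M_+})M_+/\norm{M_+}$. It has norm at most $1$. It is $O(1)$-Lipschitz, because $M\mapsto M_+$ is a projection onto a convex set. The map $T$ vanishes on the unit ball, and its first two derivatives are $O(1)$. Hence each summand of $\Psi$ is $O(1)$-smooth and $O(1)$-Lipschitz. Each $x_l$ appears in at most two summands, which gives the first two claims of (i).

The $l$-th summand has gradient $-Q$ in $x_l$. Its gradient in $x_{l-1}=r\hat a$, where $\norm{\hat a}=1$, is
\[
\ell'(r)\,(\hat a\T Q\hat a)\,\hat a+\frac{2\ell(r)}r\big(Q\hat a-(\hat a\T Q\hat a)\hat a\big),
\]
which has norm at most $3$. If $x\in\widehat\V$, then $T(x_{l-1})-x_l$ has range in $\V^{(l-1)}$, and so does $Q$. This proves (ii).

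For (iii), note that $T(s_{l-1}g_{l-1})=\ell(|s_{l-1}|)g_l$, and that $g_l$ is positive semidefinite with unit norm. Convexity holds because $\ell$ is convex and non-decreasing.
\end{proof}

The next lemma is the key to the construction. It writes the convex function $\Psi\circ P$ as an average of functions that look like $\Psi$ at every point that does not mention them.

\begin{lemma}\label{lem:hide}
There are functions $\Psi_1,\dots,\Psi_n$, vanishing on the unit ball, such that
\begin{enumerate}[label=(\roman*),nosep]
\item $\frac1n\sum_i\Psi_i(x)=\Psi(Px)$ for all $x$;
\item each $\Psi_i$ is $O(n/B)$-smooth, and $\frac1n\sum_i\norm{\nabla\Psi_i(x)}^2=O(Nn/B)$ for all $x$;
\item if $x$ does not mention $i$, then $\nabla\Psi_i(x)=\nabla\Psi(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define a diagonal operator $W_i$ as follows. If a basis tensor mentions exactly the set $I$, then $W_i$ multiplies it by $n/|I|$ when $i\in I$, and by $0$ otherwise. This operator commutes with permutations of the factors, so it acts on $\bigoplus_lX_l$. Moreover $0\preceq W_i\preceq(n/B)\,\mathrm{Id}$ and $\frac1n\sum_iW_i=\mathrm{Id}-P$. With $\tau=x-Px$, set
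\[
\Delta(x)=\Psi(x)-\Psi(Px),\qquad\pi_i(x)=\frac{\ip{W_i\tau}\tau}{\norm\tau^2},\qquad\Psi_i=\Psi-\pi_i\Delta,
\]
where $\pi_i\Delta=0$ if $\tau=0$. The weights $\pi_i$ average to $1$, which gives (i). Both $\Psi$ and $\Delta$ vanish on the unit ball.

Lemma~\ref{lem:amp}(ii) with $\V=\R g_0$ shows that $\nabla\Psi(Px)$ lies in the range of $P$. So $\Delta$ and $\nabla\Delta$ both vanish where $\tau=0$. By Lemma~\ref{lem:amp}(i),
\[
\norm{\nabla\Delta}=O\big(\min\{\norm\tau,\sqrt N\}\big),\qquad|\Delta|=O\big(\norm\tau\min\{\norm\tau,\sqrt N\}\big).
\]
For $\tau\ne0$ and $\hat\tau=\tau/\norm\tau$, differentiation gives
\[
|\pi_i|\le\norm{W_i\hat\tau},\qquad\norm{\nabla\pi_i}\le\frac{2\norm{W_i\hat\tau}}{\norm\tau},\qquad\norm{\nabla^2\pi_i}=O\Big(\frac{n/B}{\norm\tau^2}\Big).
\]
By the product rule, $\nabla(\pi_i\Delta)$ is locally $O(n/B)$-Lipschitz where $\tau\ne0$, and it has norm $O(\norm\tau\,n/B)$. Since $\pi_i\Delta=O(\norm\tau^2n/B)$, the gradient also exists and vanishes where $\tau=0$. Hence $\Psi_i$ is $O(n/B)$-smooth. The product rule also gives $\norm{\nabla(\pi_i\Delta)}=O(\sqrt N\norm{W_i\hat\tau})$, and $\frac1n\sum_i\norm{W_i\hat\tau}^2\le n/B$. This proves (ii). If $x$ does not mention $i$, then $W_i\tau=0$, and the same gradient bound proves (iii).
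\end{proof}

\subsection{A gadget that survives one pass}

We now force the input of the amplifier to mention used losses. For $z\in\R^n$ let $\vartheta_j=\frac\pi2\ell'(2|z_j|/\delta^2)$, and define
\[
\psi(z)=\sum_{S\in\mathcal S}\Big(\prod_{j\in S}\sin\vartheta_j\prod_{j\notin S}\cos\vartheta_j\Big)e_S,\qquad\tilde g_i(z)=g_0+\delta^6\,e_i\otimes\psi(z).
\]
The vector $\psi(z)$ is a coordinate projection of the unit vector $\bigotimes_j(\cos\vartheta_j,\sin\vartheta_j)$. Hence $\norm\psi\le1$, and its first two derivatives have norm $O(n\delta^{-4})$. It is supported on subsets of $\{j:z_j\ne0\}$. If at least $B$ coordinates satisfy $|z_j|\ge\delta^2$, then the projection removes nothing and $\norm{\psi(z)}=1$.

The gadget has an input $v\in\R$ and a variable $\xi=(y,m,z,x,u)$, where $y,u\in\R$ and $m,z\in\R^n$. Let $\X$ be the space of such $\xi$, and let $\bar m$ and $\bar z$ denote coordinate averages. On the domain $\mathcal D=\{|v|\le2\rho,\ \norm\xi\le2\rho\}$ define
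\begin{equation}\label{eq:gadget}
\begin{split}
k_i(v,\xi)={}&\ell(v-y)+\ell(\norm m)+\ell\big(y-\ip{x_0}{\tilde g_i(z)}-\ell(\norm m)\big)\\
&+\Psi_i(x)+\ell(s_N-u)+32\sqrt B\,(m_i-\bar m)+\delta z_i.
\end{split}
\end{equation}
On average, this is a chain that passes the value $v$ through $y,s_0,\dots,s_N$ to the output $u$. The vector $m$ collects noise, and the third term is switched off while $m$ is large. The vector $z$ records which gradients were used.

\begin{lemma}\label{lem:gadget}
On $\mathcal D$ the following hold.
\begin{enumerate}[label=(\roman*),nosep]
\item Each $k_i$ is $O(n/B)$-smooth, and $\frac1n\sum_i\norm{\nabla k_i}^2=O(NB)$.
\item If $\norm{(v,\xi)}\le1/4$, then all terms of \eqref{eq:gadget} except the last two vanish.
\item $\frac1n\sum_ik_i=k^\circ+\delta\bar z+\varepsilon$, where $\varepsilon$ and its first two derivatives are $O(\delta)$, and $k^\circ$ is convex, $O(1)$-smooth and at least $\max\{0,\,v-u-5N\}$.
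\end{enumerate}
\end{lemma}
\begin{proof}
The function $\ip{x_0}{\tilde g_i(z)}-s_0$ and its first two derivatives are $O(\delta^6\rho n\delta^{-4})=O(\delta)$. Since $\ell',\ell'',\ell'''$ are bounded, replacing $\ip{x_0}{\tilde g_i(z)}$ by $s_0$ changes the third term and its first two derivatives by $O(\delta)$. Part (i) now follows from Lemma~\ref{lem:hide}. In (ii), every argument of $\ell$ is below $1$, and $\Psi_i(x)=0$. For (iii), take
\[
k^\circ=\ell(v-y)+\big[\ell(\norm m)+\ell(y-s_0-\ell(\norm m))\big]+\Psi(Px)+\ell(s_N-u).
\]
The bracket is convex because $(a,c)\mapsto a+\ell(c-a)$ is convex and non-decreasing in $a$. Applying $\ell(t)\ge t-2$ and telescoping gives $k^\circ\ge v-u-4N-6\ge v-u-5N$.
\end{proof}

A \emph{span sequence} consists of distinct indices $i_1,i_2,\dots$ and points $(v_t,\xi_t)\in\mathcal D$ such that $\xi_t\in\spn\{G_r:r<t\}$, where $G_r=\nabla_\xi k_{i_r}(v_r,\xi_r)$. Such a sequence never moves the output.

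\begin{lemma}\label{lem:span}
In a span sequence, every $G_t$ has $u$-component $0$ and $z$-component $\delta e_{i_t}$.
\end{lemma}
\begin{proof}
Call step $t$ \emph{open} if the argument of the third term of \eqref{eq:gadget} exceeds $1$ at that step. Let $\tilde g^t=g_0+\delta^6e_{i_t}\otimes\psi^t$ be the value of $\tilde g_{i_t}(z)$ at step $t$. Let $\V_t$ be the span of the vectors $\tilde g^r$ over the open steps $r\le t$. We prove the following by induction on $t$.
\begin{enumerate}[label=(\alph*),nosep]
\item $G_t$ has $u$-component $0$, $z$-component $\delta e_{i_t}$, and $x$-component in $\widehat\V_t$.
\item The $y$- and $x_0$-components of $G_t$ have norms at most $1$ and $5$. Its $m$-component is within distance $1$ of $32\sqrt B(e_{i_t}-\mathbf 1/n)$.
\item If step $t$ is open, then $\norm{\psi^t}=1$, and $\tilde g^t$ mentions only indices among $i_1,\dots,i_t$.
\end{enumerate}
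Assume this for the earlier steps, and write $\xi_t=(y,m,z,x,u)=\sum_{r<t}\alpha_rG_r$. Then $u=0$, $z=\delta\sum_r\alpha_re_{i_r}$ and $x\in\widehat\V_{t-1}$. In particular, $x$ does not mention $i_t$.

\emph{The last link is flat.} For $a=\sum_rc_r\tilde g^r\in\V_{t-1}$, part (c) and the distinctness of the indices give
\[
\norm a^2=\Big(\sum_rc_r\Big)^2+\delta^{12}\sum_rc_r^2\ge(1+\delta^{12}/n)\ip a{g_0}^2.
\]
So the projection of $g_0$ onto $\V_{t-1}$ has squared norm at most $(1+\delta^{12}/n)^{-1}$. Since $x_N\in\V_{t-1}^{\otimes2^N}$, Bernoulli's inequality and \eqref{eq:N} give
\[
|s_N|\le2\rho\,(1+\delta^{12}/n)^{-2^{N-1}}<1.
\]
The term $\ell(s_N-u)$ therefore contributes no gradient.

\emph{Proof of (a) and (b).} Lemmas~\ref{lem:hide}(iii) and~\ref{lem:amp}(ii) give $\nabla\Psi_{i_t}(x)=\nabla\Psi(x)\in\widehat\V_{t-1}$. Since $x_0$ does not mention $i_t$, we have $\ip{x_0}{\tilde g_{i_t}(z')}=s_0$ for every $z'$. So the third term has no gradient in $z$. Its gradient in $x_0$ is a multiple of $\tilde g^t$ of norm at most $2$, and is zero unless the step is open. This proves (a). Part (b) follows from $\norm{\nabla_{x_0}\Psi}\le3$ and $0\le\ell'\le1$.

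\emph{Proof of (c).} The vector $z$ is supported on $i_1,\dots,i_{t-1}$, which gives the claim about mentioned indices. Call $r$ \emph{heavy} if $|\alpha_r|\ge\delta$. It remains to show that an open step has at least $B$ heavy coefficients. Suppose it has fewer, and let $H$ be the sum of their absolute values. The other absolute values sum to at most $n\delta$. By openness and (b),
\[
1+\ell(\norm m)<y-s_0\le6(H+n\delta).
\]
Hence $H\ge1/7$ and $\norm m\le6(H+n\delta)+1$. On the other hand,
\[
\Big\|\sum_{r\text{ heavy}}\alpha_r(e_{i_r}-\mathbf 1/n)\Big\|^2\ge\frac{H^2}B-\frac{H^2}n\ge\frac{H^2}{2B},
\]
so (b) gives $\norm m\ge22H-H-(32\sqrt B+1)n\delta$. The two bounds on $\norm m$ imply $15H\le1+(32\sqrt B+7)n\delta\le2$. This contradicts $H\ge1/7$.
\end{proof}

A random rotation extends this conclusion to arbitrary algorithms. The proof is in Appendix~\ref{app:rotation}.

\begin{lemma}\label{lem:rotation}
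For every $\alpha>0$ there is a dimension $d'$ with the following property. Let $U:\X\to\R^{d'}$ be a uniformly random linear isometry. Suppose an algorithm makes $n$ queries $(i,v,q)$ with distinct indices and $|v|,\norm q\le2\rho$, receives the value and gradient of $(v,q)\mapsto k_i(v,U\T q)$ at each query, and then names one more point $q$ with $\norm q\le2\rho$. With probability at least $1-\alpha$, the $u$-coordinate of $U\T q$ has absolute value at most $1/64$ at all $n+1$ points.
\end{lemma}

\subsection{Many passes}

We connect $K$ gadgets in series. Let $U_a:\X\to\R^{d'}$ and $V_a:\R^{d'}\to\R^d$ be linear isometries, for $a=1,\dots,K$. For $p=(p_1,\dots,p_K)\in(\R^d)^K$ with $\norm p\le2\rho$, put $q_a=V_a\T p_a$ and $\xi_a=U_a\T q_a$. Let $u_a$ be the $u$-coordinate of $\xi_a$, and let $u_0=10KN$. Define
\[
r_a=\norm{(u_{a-1},q_a)},\qquad h_{a,i}=\ell'(8r_a)\,k_i(u_{a-1},\xi_a),\qquad\bar h_a=\frac1n\sum_ih_{a,i}.
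\]
The factor $\ell'(8r_a)$ makes a gadget invisible until it is reached.

To keep the variance from growing with $K$, we replace a gadget by its average once the later gadgets have a larger norm. Let
\[
\varrho_a=\ell(32r_a),\qquad\omega_a=1-\ell'\Big(\sum_{a'>a}\varrho_{a'}^2\Big/\varrho_a^2\Big),
\]
with $\omega_a=1$ if $\varrho_a=0$. With $\mu_0=KN/(2\rho^2)$, define
\begin{equation}\label{eq:chain}
\phi_i(p)=\sum_{a=1}^K\big[\bar h_a+\omega_a(h_{a,i}-\bar h_a)\big]+\frac{\mu_0}2\norm p^2.
\end{equation}

Finally we extend to the whole space by a perspective transform. Let $\theta=\theta(w)=1+\ell(\norm w/\rho)$, so that $p=w/\theta$ always has norm at most $2\rho$. For a large absolute constant $C_1$, set
\begin{equation}\label{eq:instance}
f_i(w)=\theta\,\phi_i(w/\theta)+C_1\rho^2(\theta-1)+\frac{\mu_0}2\norm w^2.
\end{equation}
The following properties are verified in Appendix~\ref{app:regularity}.

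\begin{lemma}\label{lem:instance}
For every choice of the isometries, the losses \eqref{eq:instance} satisfy the following.
\begin{enumerate}[label=(\roman*),nosep]
\item Each $f_i$ is $O(Nn/B)$-smooth, and the variance of the gradients is $O(N^3B)$ everywhere.
\item $F$ is $\mu_0$-strongly convex, and $\norm{w^*}\le2\rho$.
\item If $u_K\le1$ at $p=w/\theta(w)$, then $F(w)-F(w^*)\ge4KN$.
\end{enumerate}
\end{lemma}

It remains to show that each pass reaches at most one new gadget. This gives our main result.

\begin{theorem}\label{thm:lower}
For every $K$-pass algorithm there are losses satisfying Assumptions~\ref{as:1}--\ref{as:3} on which, with probability at least $9/10$,
\[
F(\hat w)-F(w^*)=\Omega\Big(\frac{\Rate}{\log^3(nK)}\Big).
\]
\end{theorem}
\begin{proof}
Draw all the isometries independently and uniformly. Consider an \emph{ideal run} in which the queries of pass $k$ are answered by truncated losses. These are obtained by deleting the summands with $a>k$ from \eqref{eq:chain} and setting $\varrho_a=0$ for $a>k$. We treat the output as one extra point of pass $K$.

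In the ideal run, the points of pass $k$ are independent of $V_a$ for $a>k$. At each of them, $\E\norm{q_a}^2\le4\rho^2d'/d$.

The passes before pass $k$ do not depend on $U_k$. In pass $k$ we have $\omega_k=1$, and $r_1,\dots,r_k$ do not involve $U_k$. So the truncated loss depends on $U_k$ only through $k_i(u_{k-1},U_k\T q_k)$. Condition on the seed and on all other isometries. By the chain rule, each answer of pass $k$ can then be computed from one query of the kind in Lemma~\ref{lem:rotation}, with the same index.

Choose $d'$ by Lemma~\ref{lem:rotation} with $\alpha=1/(20K)$, and then take $d$ large. By Markov's inequality and a union bound, with probability at least $9/10$ every point of every pass $k$ satisfies
\[
|u_k|\le1/64\qquad\text{and}\qquad\norm{q_a}\le1/64\quad\text{for all }a>k.
\]
On this event, $r_a<1/32$ for all $a>k$ at every query of pass $k$. The true and truncated losses then agree in a neighborhood of each query, so the real run coincides with the ideal one. Its output has $u_K\le1$, and by Lemma~\ref{lem:instance} its error is at least $4KN$. By averaging, some fixed choice of isometries gives this error with probability at least $9/10$.

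Now replace $f_i$ by $w\mapsto\frac{\chi D}{2\rho}f_i(2\rho w/D)$, where $\chi=c\gamma/N^{5/2}$ and $c$ is a small absolute constant. An algorithm for the rescaled losses is also one for the original losses. The minimizer has norm at most $D$. The smoothness is $O(\chi\rho Nn/(DB))=O(cL)$, and the variance is $O(\chi^2N^3B)=O(c^2\gamma^2b)$. By \eqref{eq:params}, Assumptions~\ref{as:1}--\ref{as:3} hold when $c$ is small. The error is at least
\[
\frac{\chi D}{2\rho}\cdot4KN=\Omega\Big(\frac{\gamma D}{N^3\sqrt K}\Big)=\Omega\Big(\frac\Rate{N^3}\Big).\qedhere
\]
\end{proof}

\subsection{The strongly convex case}

The hard instance is already strongly convex, and the algorithm can be restarted. Both bounds therefore carry over.

\begin{corollary}\label{cor:sc}
Consider the losses that satisfy Assumptions~\ref{as:1} and~\ref{as:2} and have a $\mu$-strongly convex average, and let $\kappa=L/\mu$.
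\begin{enumerate}[label=(\roman*)]
\item Expected error $\epsilon$ can be guaranteed with $O\big((1+\sqrt\kappa/n^{1/6})\log n\,\log(2+\mu D^2/\epsilon)\big)$ randomly reshuffled passes.
\item There is an absolute constant $c>0$ such that no $K$-pass algorithm with
\[
1\le K\le\frac{c\sqrt\kappa}{n^{1/6}\log^{3/2}(n\kappa)}
\]
guarantees expected error at most $\mu D^2$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $\sigma=\infty$, so that $B=\lceil n^{2/3}\rceil$, $\lambda=O(L/n^{1/3})$ and $\gamma_0=0$.

For (i), apply Theorem~\ref{thm:upper} with $K=\lceil\sqrt{8\lambda/\mu}\rceil$, starting from any point $w_0=v_0$. The expected error is at most $\frac\mu4\norm{w_0-w^*}^2$, so the expected squared distance to $w^*$ is at least halved. Repeat this $O(\log(2+\mu D^2/\epsilon))$ times.

For (ii), the normalized hard instance has condition number $O(Nn/(B\mu_0))=O(n^{1/3}K^2N^3)$, which is at most $\kappa$ when $c$ is small. With probability at least $9/10$, the error on it is at least $4KN=2\mu_0(2\rho)^2$. Rescale so that $\mu_0$ becomes $\mu$ and $2\rho$ becomes $D$. The expected error is then at least $1.8\,\mu D^2$.
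\end{proof}

\appendix

\section{From span sequences to arbitrary algorithms}\label{app:rotation}

We show that the queries of any algorithm nearly form a span sequence, and that this is enough.

\begin{proof}[Proof of Lemma~\ref{lem:rotation}]
Fix the seed. Let $q_1,\dots,q_{n+1}$ be the points, and write $\xi_t=U\T q_t$ and $G_t=\nabla_\xi k_{i_t}(v_t,\xi_t)$. The $t$-th answer consists of $UG_t$ and two scalars that are determined by $(i_t,v_t,\xi_t)$.

\emph{Step 1: approximate span sequences.} We claim that there is an $\epsilon\in(0,1/2]$ with the following property. For any sequence of $n+1$ points in $\mathcal D$ and $n$ distinct indices, if
\begin{equation}\label{eq:approx}
\operatorname{dist}\big(\xi_t,\spn\{G_r:r<t\}\big)\le4\rho\epsilon\qquad\text{for all }t\le n+1,
\end{equation}
then all $u$-coordinates have absolute value at most $1/64$.

If not, take counterexamples with $\epsilon\to0$. Since $\mathcal D$ is compact, along a subsequence the indices are constant and the points converge. The gradients converge as well. Suppose the first $t-1$ limit points form a span sequence. By Lemma~\ref{lem:span} their gradients have $z$-components $\delta e_{i_r}$, so they are linearly independent. The orthogonal projections onto $\spn\{G_r:r<t\}$ therefore converge, and the $t$-th limit point lies in the span of the limiting gradients. By induction this holds for all $t\le n+1$. Lemma~\ref{lem:span} then shows that every limit point has $u=0$, a contradiction.

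\emph{Step 2: \eqref{eq:approx} holds with high probability.} Recursively, let $Y_t=\spn\{o_r,UG_r:r<t\}$, and choose measurably a unit vector $o_t\perp Y_t$ with $q_t\in Y_t+\R o_t$. Then
\begin{equation}\label{eq:decomp}
q_t=\sum_{r\le t}c_ro_r+UG,\qquad\xi_t=\sum_{r\le t}c_rU\T o_r+G
\end{equation}
for some coefficients $c=(c_r)$ and some $G\in\spn\{G_r:r<t\}$.

Reveal the vectors $U\T o_1,\ UG_1,\ U\T o_2,\ UG_2,\dots$ in this order. The data revealed before $U\T o_t$ determine the $t$-th query and $o_t$. By \eqref{eq:decomp}, the data revealed before $UG_t$ determine $\xi_t$ and $G_t$. So each step reveals $U$ or $U\T$ applied to a vector that is already known. Conditioning a uniformly random isometry on such linear constraints leaves it uniform among the isometries that satisfy them.

In particular, just before $U\T o_t$ is revealed, the conditional law of $U$ is invariant under the orthogonal maps of $\R^{d'}$ that fix $Y_t$ pointwise. So $U\T o_t$ has the same conditional law as $U\T o$, where $o$ is an independent uniform unit vector in $Y_t^\perp$. Hence
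\[
\E\norm{U\T o_t}^2\le\frac{\dim\X}{d'-2n}.
\]
For large $d'$, Markov's inequality gives $\sum_t\norm{U\T o_t}^2\le\epsilon^2$ with probability at least $1-\alpha$. The vectors $o_r$ are orthonormal, so on this event \eqref{eq:decomp} gives $\norm c\le2\rho+\epsilon\norm G$ and $\norm G\le2\rho+\epsilon\norm c$. Thus $\norm c\le4\rho$ and $\norm{\xi_t-G}\le4\rho\epsilon$, which is \eqref{eq:approx}.
\end{proof}

\section{Regularity of the hard instance}\label{app:regularity}

\begin{proof}[Proof of Lemma~\ref{lem:instance}]
For a family $(Z_i)$ write $\operatorname{rms}Z_i=(\frac1n\sum_i\norm{Z_i}^2)^{1/2}$. Let $\bar\phi=\frac1n\sum_i\phi_i=\sum_a\bar h_a+\frac{\mu_0}2\norm p^2$. The affine map $p\mapsto(u_{a-1},q_a)_{a\le K}$ is $\sqrt2$-Lipschitz. So a Hessian bound that holds for each gadget also holds for the sum over gadgets, up to a factor of $2$.

\emph{The average on the ball.} By Lemma~\ref{lem:gadget}(ii), the factor $\ell'(8r_a)$ affects only the two linear terms of \eqref{eq:gadget}. The first of these averages to zero. By Lemma~\ref{lem:gadget}(iii), the function $\bar h_a-k^\circ(u_{a-1},\xi_a)$ has value $O(\delta\rho)$ and Hessian $O(\delta)$. We have $\mu_0\ge\rho^{-2}$ and $\delta=(n\rho)^{-3}$. So on the ball $\norm p\le2\rho$, the function $\bar\phi$ is convex and $O(1)$-smooth, and
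\begin{equation}\label{eq:value}
\bar\phi(p)\ge\max\{0,\ u_0-u_K-5KN\}-1.
\end{equation}

\emph{The deviations on the ball.} Regard $\nu_{a,i}=h_{a,i}-\bar h_a$ as a function of $(u_{a-1},q_a)$. It vanishes when $r_a\le1/8$. By Lemma~\ref{lem:gadget}(i) and (ii), it is $O(n/B)$-smooth and $\operatorname{rms}\nabla\nu_{a,i}=O(\sqrt{NB})$. Integrating from the origin gives
\[
|\nu_{a,i}|=O(r_a^2\,n/B),\qquad\norm{\nabla\nu_{a,i}}=O(r_a\,n/B),\qquad\operatorname{rms}\nu_{a,i}=O(r_a\sqrt{NB}).
\]
Let $\Sigma_a=\sum_{a'>a}\varrho_{a'}^2$. It has gradient $O(\sqrt{\Sigma_a})$ and Hessian $O(1)$. Call $a$ \emph{active} at $p$ if $r_a\ge1/8$ and $\Sigma_a\le2\varrho_a^2$. If $a$ is not active, then $\omega_a\nu_{a,i}$ vanishes near $p$. If $a$ is active, then $16r_a\le\varrho_a\le32r_a$, so $\norm{\nabla\omega_a}=O(1/r_a)$ and $\norm{\nabla^2\omega_a}=O(1/r_a^2)$. By the product rule, $\omega_a\nu_{a,i}$ is $O(n/B)$-smooth and $\operatorname{rms}\nabla(\omega_a\nu_{a,i})=O(\sqrt{NB})$.

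An active $a$ satisfies $\Sigma_{a-1}\ge\max\{4,\frac32\Sigma_a\}$, and $\Sigma_0=O(\rho^2)$. So at any point only $O(\log\rho)=O(N)$ gadgets are active. Therefore $\phi_i$ is $\Lambda$-smooth and $\operatorname{rms}\nabla(\phi_i-\bar\phi)\le\varsigma$, where
\[
\Lambda=O(Nn/B),\qquad\varsigma=O(N^{3/2}\sqrt B).
\]
At the origin, $\phi_i(0)=\ell(u_0)$ for all $i$, $\norm{\nabla\phi_i(0)}=O(\sqrt B)$ and $\norm{\nabla\bar\phi(0)}=O(1)$. On the ball it follows that
\[
|\phi_i|+\rho\norm{\nabla\phi_i}=O(\Lambda\rho^2),\qquad\operatorname{rms}(\phi_i-\bar\phi)\le2\rho\varsigma,\qquad|\bar\phi|+2\rho\norm{\nabla\bar\phi}\le C_1\rho^2,
\]
where the last inequality fixes $C_1$.

\emph{Proof of (i).} With $p=w/\theta$,
\[
\nabla f_i(w)=\nabla\phi_i(p)+\big(\phi_i(p)-\ip{\nabla\phi_i(p)}p+C_1\rho^2\big)\nabla\theta+\mu_0w.
\]
Here $\norm{\nabla\theta}\le1/\rho$, $\norm{\nabla^2\theta}=O(\rho^{-2})$, and $w\mapsto p$ is $O(1)$-Lipschitz. The coefficient of $\nabla\theta$ has size $O(\Lambda\rho^2)$ and is $O(\Lambda\rho)$-Lipschitz. So $f_i$ is $O(\Lambda)$-smooth. Subtracting the average over $i$ from the same formula gives $\operatorname{rms}(\nabla f_i-\nabla F)=O(\varsigma)$.

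\emph{Proof of (ii) and (iii).} The function $(w,t)\mapsto t\bar\phi(w/t)+C_1\rho^2t$ is jointly convex on $\{t>0,\ \norm w\le2\rho t\}$, since it is the perspective of a convex function plus a linear term. It is non-decreasing in $t$ by the choice of $C_1$. Substituting the convex function $t=\theta(w)$ preserves convexity. So $F$ is $\mu_0$-strongly convex. Since $\bar\phi\ge-C_1\rho^2$, we also have
\begin{equation}\label{eq:Flower}
F(w)\ge\bar\phi(p)+\tfrac{\mu_0}2\norm w^2.
\end{equation}
Let $\xi^\circ$ have $y=u=u_0$, $m=z=0$ and $x_l=u_0g_l$ for all $l$, and let $w^\circ=(V_aU_a\xi^\circ)_{a\le K}$. Then $\norm{w^\circ}^2=K(N+3)u_0^2\le\rho^2$, so $\theta(w^\circ)=1$. Every $\bar h_a$ vanishes at $w^\circ$. Hence $F(w^*)\le F(w^\circ)\le\mu_0\rho^2=KN/2$.

By \eqref{eq:value} and \eqref{eq:Flower}, $\frac{\mu_0}2\norm{w^*}^2\le KN/2+1\le KN$, which means $\norm{w^*}\le2\rho$. If $u_K\le1$, the same two inequalities give $F(w)-F(w^*)\ge5KN-2-KN/2\ge4KN$.
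\end{proof}

\end{document}
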